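# Anderson Acceleration for Lipschitz Compact Contractions and Almost All Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Anderson acceleration for $u=T(u)+b$ in a separable Banach space, where $T$ is a contraction with constant $c$ whose difference quotients lie in a compact set $C$. No differentiability or splitting is assumed. For all $b$ outside a Gaussian null set, we prove that Anderson($m$) with bounded coefficients converges locally with r-factor at most $c$. If the coefficients are also optimal, the r-factor has a bound that tends to zero as $m\to\infty$. For EDIIS, and for a safeguarded iteration with bounded coefficients, we prove a global average-case estimate for Gaussian data whose constant is the same for all maps with the same $C$. Examples show that the exceptional set can be residual and that complete continuity of $T$ is not enough.

**Key words.** Anderson acceleration, nonsmooth equations, integral equations, smoothed analysis, quantitative differentiation

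**AMS subject classifications.** 65J15, 65H10, 45G10, 46G05

## 1. Introduction

In this paper we ask how often nonsmoothness harms Anderson acceleration [1].

Bian, Chen, and Kelley [3] analyzed the method for compositions of integral operators and pointwise nonsmooth functions. Their examples have two features. The integral operator is compact, and the solution meets the finitely many kinks of the nonlinearity only on a null set. The second feature lets them split the map into a smooth part and a part with a small Lipschitz constant. They conclude that, with bounded coefficients, the local r-factor is no worse than the contractivity constant $c$.

We keep the first feature and discard the second. The nonlinearity is an arbitrary Lipschitz map, and may admit no such splitting at any point. We fix the map, vary the right side $b$, and prove three things.

1. For almost every $b$, Anderson($m$) with bounded coefficients converges locally, in any norm, with r-factor at most $c$. For $m=1$ the coefficient bound is automatic. EDIIS has this r-factor from every initial iterate.
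2. For the same $b$, bounded and optimal coefficients give an r-factor at most $q_m$, where $q_m\to0$ as $m\to\infty$. The number $q_m$ depends on the map only through $c$ and a compact set that contains its difference quotients.
3. For Gaussian $b$, EDIIS and a safeguarded iteration with bounded coefficients attain any factor above their respective bounds after a delay. The delay is a term logarithmic in the ratio of the initial residual to the noise level, plus a random term. The mean of the random term is bounded uniformly over all maps that share the compact set.

The third result is a smoothed analysis in the sense of [17]. Its constant involves no modulus of smoothness, so it is informative for differentiable maps too. It rests on the fact that a Lipschitz map can be far from affine, on average, at only a bounded number of dyadic scales. An iteration that always makes some progress passes through each scale once.

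### 1.1. Notation and problem setting

We consider
$$u=G(u)\equiv T(u)+b \tag{1.1}$$
under the following hypothesis.

**Assumption 1.1.** $X$ is a separable real Banach space and $c\in(0,1)$. The set $C\subset X$ is compact and convex, $C=-C$, and $\|z\|\le c$ for $z\in C$. The map $T:X\to X$ satisfies
$$T(u)-T(v)\in\|u-v\|\,C\qquad\text{for all }u,v\in X.$$

Maps with relatively compact difference quotients are called Lipschitz compact [9]. Every contraction in finite dimension satisfies Assumption 1.1. So does every contraction $T=\mathcal K\circ\Phi$ with $\mathcal K$ compact and linear and $\Phi$ Lipschitz continuous. We often use that $\sum a_jz_j\in(\sum|a_j|)C$ when all $z_j\in C$.

Let $u^*$ be the solution of (1.1), and put $F(u)=G(u)-u$. Then
$$(1-c)\|u-v\|\le\|F(u)-F(v)\|\le(1+c)\|u-v\|. \tag{1.2}$$
We write $F_k=F(u_k)$, $e_k=u_k-u^*$, and $J_k=\{\max(0,k-m),\dots,k\}$, where $m\ge1$ is the depth.

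> **Anderson($m$).** Given $u_0$, for $k=0,1,\dots$:
>
> 1. Choose coefficients $\alpha_j^k$, $j\in J_k$, with sum one, to minimize the norm of $r_k=\sum_{j\in J_k}\alpha_j^kF_j$.
> 2. Set $u_{k+1}=\sum_{j\in J_k}\alpha_j^kG(u_j)$.
> 3. (Optional safeguard, with a fixed $\hat c\in(c,1)$.) If $\|F(u_{k+1})\|>\hat c\|F_k\|$, replace $u_{k+1}$ by $G(u_k)$.

If $F_k=0$, all later steps are taken to be Picard steps. We allow constraints in step 1, and use only the following properties of the coefficients. The first is the standard hypothesis of [3, 18].

**Assumption 1.2.** There is $M_\alpha\ge1$ such that, for all $k$,
$$\sum_j\alpha_j^k=1,\qquad \sum_j|\alpha_j^k|\le M_\alpha,\qquad \|r_k\|\le\|F_k\|.$$

**Assumption 1.3.** For all $k$, $\|r_k\|\le\|\sum_{j\in J_k}a_jF_j\|$ whenever $\sum a_j=1$ and $\sum|a_j|\le3$.

The unconstrained minimizer always satisfies Assumption 1.3. Minimizing subject to $\sum|\alpha^k_j|\le M_\alpha$, with $M_\alpha\ge3$, gives both assumptions by construction. This is the capped method of [11]. Minimizing over nonnegative coefficients is EDIIS [10], which satisfies Assumption 1.2 with $M_\alpha=1$.

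### 1.2. Previous results

#### 1.2.1. Local convergence

Toth and Kelley [18] proved local convergence for smooth contractions under Assumption 1.2. The extension in [3] assumes that on small balls about $u^*$ the map is the sum of a uniformly $C^1$ part and a part whose Lipschitz constant tends to zero with the radius. This forces $G$ to be Fréchet differentiable at $u^*$.

Later work treats composite max functions [2] and maps that identify a smooth active manifold [12]. For maps that are differentiable at $u^*$, local rates below $\|G'(u^*)\|$ are proved, under polynomial conditions on the derivative, in [11] for capped coefficients in $\mathbb R^N$ and in [15] for depth one in Hilbert space. See [4] for safeguards that test the new residual.

In finite dimension, Rademacher's theorem gives differentiability at $u^*$ for almost every $b$, and our first result could be obtained from it. In infinite dimension, Fréchet differentiability can fail everywhere (section 3.2). In neither case does differentiability give an estimate that is uniform in $T$.

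#### 1.2.2. Worst-case results

Chen and Kelley [7] proved that EDIIS satisfies $\|e_k\|\le c^{k/(m+1)}\|e_0\|$ for every contraction. Unmodified Anderson(1) can cycle [13]. Quartz, Liu, and De Sterck [15] showed that it converges for every contraction of a Hilbert space if $c<(3+2\sqrt5)/11$, and that this constant is sharp. Even for scalar contractions, no method based on function values has an arbitrarily small worst-case convergence factor [16].

#### 1.2.3. The coefficients of Anderson(1)

At depth one, Assumption 1.2 is automatic in every norm. For Hilbert norms this can be read from [15, Lemmas 1 and 2] in the range of $c$ considered there.

**Lemma 1.1.** *Let $G$ be a contraction of a Banach space with constant $c$, and let the coefficients of Anderson(1) be unconstrained minimizers. Then Assumption 1.2 holds with $M_\alpha=1+4(1+c)/(1-c)^2$.*

*Proof.* Let $s_k=u_{k+1}-u_k$. For $k\ge1$ let $a$ be the coefficient of $G(u_{k-1})$ in $u_{k+1}$, so that $a=0$ for a Picard step. With $r=F_k-a(F_k-F_{k-1})$ we have
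$$s_k=F_k-a\,(G(u_k)-G(u_{k-1}))=r-a\,s_{k-1},\qquad \|r\|\le\|F_k\|.$$
Therefore
$$\|F_k\|\le\|s_k\|+c\|as_{k-1}\|\le(1+c)\|s_k\|+c\|F_k\|.$$
By (1.2),
$$\|F_{k+1}-F_k\|\ge\frac{(1-c)^2}{1+c}\|F_k\|.$$
This also holds for $k=0$, since $s_0=F_0$. The vector $r_{k+1}=F_k+\alpha^{k+1}_{k+1}(F_{k+1}-F_k)$ has norm at most $\|F_k\|$. Hence $|\alpha_{k+1}^{k+1}|\le2(1+c)/(1-c)^2$ if $F_k\ne0$. The other coefficient is $1-\alpha_{k+1}^{k+1}$. ∎

## 2. Results for almost all data

Assumption 1.1 is in force throughout this section. Let $S(b)$ be the solution of (1.1) as a function of $b$. The map $S$ has Lipschitz constant $1/(1-c)$, and
$$F(u)=x\iff u=S(b-x). \tag{2.1}$$
Thus every iterate is the exact solution of a problem with nearby data. This lets us measure nonlinearity through $S$, in the variable that is random.

Fix $m$ and $M_\alpha$, and let $P$ be the compact set
$$P=\Big\{(\alpha,z)\in\mathbb R^{m+1}\times C^{m+1}:\ \sum\alpha_j=1,\ \sum|\alpha_j|\le M_\alpha\Big\}.$$
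With $\bar z=\sum\alpha_jz_j$, define for $\rho>0$
$$D(b,\rho;\alpha,z)=\frac1\rho\Big(\sum_j\alpha_jS(b-\rho z_j)-S(b-\rho\bar z)\Big),\qquad
\omega(b,\rho)=\max_{(\alpha,z)\in P}\|D(b,\rho;\alpha,z)\|.$$
The function $\omega$ is continuous in $b$. We also put
$$\Lambda=\frac{M_\alpha(1+M_\alpha)}{1-c}.$$
Since $S(x)=T(S(x))+x$, we have
$$\rho D=\sum_j\alpha_j\big[T(S(b-\rho z_j))-T(S(b-\rho\bar z))\big].$$
On $P$ we have $\|z_j-\bar z\|\le1+M_\alpha$, and so
$$D(b,\rho;\alpha,z)\in\Lambda C\qquad\text{for }(\alpha,z)\in P. \tag{2.2}$$

The improved rate depends on the numbers
$$\delta_n=\sup_{z_1,\dots,z_n\in C}\ \min_{0\ne\sigma\in\{-1,0,1\}^n}\Big\|\sum_i\sigma_iz_i\Big\|.$$
If $C$ is covered by fewer than $n$ sets of diameter $\epsilon$, two of the $z_i$ lie in the same set and $\delta_n\le\epsilon$. Hence $\delta_n\to0$.

Let $p$ be the least positive integer with $c^p<1/3$, and set
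$$n=\Big\lfloor\frac{m+1}{2p}\Big\rfloor,\qquad q_m=\min\{c,\,(2\delta_n)^{1/4}\}, \tag{2.3}$$
with $q_m=c$ if $n=0$. Then $q_m\to0$ as $m\to\infty$.

The decay can be estimated by entropy. If $C$ is covered by fewer than $2^n$ balls of radius $\epsilon$, two of the $2^n$ averages $n^{-1}\sum\pm z_i$ lie in the same ball, so $\delta_n\le n\epsilon$. In particular, $q_m$ decays exponentially in $m$ when $X$ is finite dimensional.

To state the two rates together, we write
$$q_*=\begin{cases}c&\text{for iterations that satisfy Assumption 1.2},\\ q_m&\text{for iterations that satisfy Assumptions 1.2 and 1.3.}\end{cases}$$
The safeguard may be on or off.

### 2.1. Counting the nonlinear scales

The next lemma is a quantitative differentiation estimate of the type that goes back to Dorronsoro [8]. The use of Gaussian null sets for differentiability questions in Banach spaces is due to Phelps [14]. We give a direct proof.

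We need two facts about a centered Gaussian random element $\xi$ of $X$ with Cameron–Martin space $\mathcal H$ [5, Chapter 3]. First, the support of $\xi$ is the closure of $\mathcal H$ in $X$. Second, if $h_1,\dots,h_d$ are orthonormal in $\mathcal H$, then $\xi=\xi'+\sum t_ih_i$, where $t$ is a standard normal vector in $\mathbb R^d$ independent of $\xi'$.

**Lemma 2.1.** *Let $\xi$ be a centered Gaussian random element whose support contains $C$, and let $\eta>0$. There is a constant $K_0$, depending only on $C,c,m,M_\alpha,\eta$, and the law of $\xi$, such that for every $T$ satisfying Assumption 1.1, every $b_0\in X$, and every $s>0$,*
$$\mathbb E\,\#\{\nu\in\{0,1,2,\dots\}:\ \omega(b_0+s\xi,\,2^{-\nu}s)>\eta\}\le K_0.$$

*Proof.* We first reduce to finitely many scalar quantities. Write
$$D=\sum_j\alpha_j\psi(z_j)-\psi(\bar z),\qquad \psi(x)=\frac{S(b-\rho x)-S(b)}{\rho}.$$
The map $\psi$ vanishes at $0$ and has Lipschitz constant $1/(1-c)$. So, on bounded sets of pairs $(\alpha,z)\in\mathbb R^{m+1}\times X^{m+1}$ with $\sum\alpha_j=1$, $D$ is Lipschitz continuous with a constant independent of $T$, $b$, and $\rho$.

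The set $P$ is compact and $C\subset\overline{\mathcal H}$. Hence there is a finite set $P'$ of pairs, with $\sum\alpha_j=1$ and all $z_j\in\mathcal H$, such that each value of $D$ on $P$ is within $\eta/4$ of a value on $P'$. There is also a finite set $\Gamma$ in the unit ball of $X^*$ with
$$\|x\|\le\max_{\phi\in\Gamma}\phi(x)+\eta/4\qquad\text{for }x\in\Lambda C.$$
Neither set depends on $T$, $b$, or $\rho$. By (2.2), $\omega(b,\rho)>\eta$ implies $\phi(D(b,\rho;\alpha,z))>\eta/2$ for some $\phi\in\Gamma$ and $(\alpha,z)\in P'$. It therefore suffices to bound
$$\mathbb E\sum_{\nu\ge0}\big[\phi\big(D(b_0+s\xi,2^{-\nu}s;\alpha,z)\big)\big]^2 \tag{2.4}$$
for one such choice, uniformly in $T$, $b_0$, and $s$.

If all $z_j$ vanish, then $D=0$. Otherwise let $h_1,\dots,h_d$ be an $\mathcal H$-orthonormal basis of their span, and let $y_j\in\mathbb R^d$ be the coordinate vector of $z_j$. Write $\xi=\xi'+\sum t_ih_i$ and condition on $\xi'$. The function
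$$f(t)=s^{-1}\phi\Big(S\Big(b_0+s\xi'+s\sum_it_ih_i\Big)\Big)$$
has a Lipschitz constant that depends only on $c$ and the $h_i$. The $\nu$th term in (2.4) is $4^\nu|\Delta_\nu f(t)|^2$, where $\bar y=\sum\alpha_jy_j$ and
$$\Delta_\nu f(t)=\sum_j\alpha_jf(t-2^{-\nu}y_j)-f(t-2^{-\nu}\bar y).$$

The operator $\Delta_\nu$ is the Fourier multiplier with symbol $\mu(2^{-\nu}\zeta)$, where
$$\mu(\zeta)=\sum_j\alpha_je^{-\mathrm i\,y_j\cdot\zeta}-e^{-\mathrm i\,\bar y\cdot\zeta}.$$
Both $\mu$ and $\nabla\mu$ vanish at $0$, so $|\mu(\zeta)|\le K_1\min(|\zeta|^2,1)$ with $K_1=K_1(\alpha,y)$. For $\zeta\neq0$ it follows that
$$\sum_{\nu\ge0}4^\nu|\mu(2^{-\nu}\zeta)|^2\le K_1^2|\zeta|^2\sum_{\nu\ge0}\min\Big(\frac{|\zeta|}{2^\nu},\frac{2^\nu}{|\zeta|}\Big)^2\le3K_1^2|\zeta|^2 .$$
By Plancherel's theorem, every compactly supported Lipschitz function $\tilde f$ satisfies
$$\sum_{\nu\ge0}4^\nu\|\Delta_\nu\tilde f\|_{L^2}^2\le3K_1^2\|\nabla\tilde f\|_{L^2}^2. \tag{2.5}$$

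Fix a smooth cutoff $\chi$ equal to one on the ball of radius $\sqrt d+|\bar y|+\max_j|y_j|$ about $0$. For a unit lattice cube $Q$ with center $t_Q$, apply (2.5) to $\tilde f=(f-f(t_Q))\chi(\cdot-t_Q)$. On $Q$ we have $\Delta_\nu\tilde f=\Delta_\nu f$ for all $\nu\ge0$. Hence
$$\int_Q\sum_{\nu\ge0}4^\nu|\Delta_\nu f(t)|^2\,dt\le K_2,$$
with $K_2$ independent of $Q$, $T$, $b_0$, $s$, and $\xi'$. The maxima of the standard normal density over the lattice cubes are summable. Summing over $Q$ and averaging over $\xi'$ bounds (2.4). ∎

### 2.2. Local convergence

As in [3, 18], we write the new residual as a term $A$ controlled by contractivity and a term $B$ caused by nonlinearity. Here we also keep track of the direction of $A$. Put
$$W_k=\max_{j\in J_k}\|F_j\|,\qquad R_k=\max\{\|F_j\|:\ \max(0,k-2m-1)\le j\le k\}.$$

**Lemma 2.2.** *Let Assumption 1.2 hold.*

1. *For all $k\ge0$, $R_{k+1}\le\Lambda R_k$. If $k\ge m+1$, then $F_j\in\Lambda R_kC$ for all $j\in J_k$.*
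2. *Let $k\ge m$ and $F_j\in\rho C$ for all $j\in J_k$. Suppose that $\sum\alpha_j=1$ and $\sum|\alpha_j|\le M_\alpha$, and put $u_+=\sum_{j\in J_k}\alpha_jG(u_j)$ and $r=\sum_{j\in J_k}\alpha_jF_j$. Then*
$$F(u_+)=A+B,\qquad A\in\|r\|C,\qquad\|B\|\le2\rho\,\omega(b,\rho).$$

*Proof.* Let $\alpha_j$ be the coefficients that produce $u_{k+1}$. They are those of a Picard step if the safeguard acts. By (1.2), $\|e_j\|\le W_k/(1-c)$ for $j\in J_k$, and hence $\|e_{k+1}\|\le M_\alpha W_k/(1-c)$. Thus
$$F_{k+1}=\sum_j\alpha_j\big(T(u_{k+1})-T(u_j)\big)\in\Lambda W_kC .$$
This gives $R_{k+1}\le\Lambda R_k$. If $k\ge m+1$ and $j\in J_k$, then $j\ge1$ and $W_{j-1}\le R_k$, which completes part 1.

For part 2 let $w=S(b-r)$, so that $F(w)=r$. By (2.1),
$$u_+=\sum_j\alpha_j\big(S(b-F_j)+F_j\big)=w+r+\rho D=G(w)+\rho D,$$
where $D$ is evaluated at $z_j=F_j/\rho$. Take
$$A=F(G(w))=T(G(w))-T(w)\in\|r\|C.$$
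By (1.2), $B=F(u_+)-A$ has norm at most $(1+c)\rho\|D\|$. ∎

The next lemma shows that a block of steps at a nearly affine scale has the desired rate. Its second case is a counterpart, for a sliding window and an arbitrary norm, of the superlinear convergence of GMRES on compact problems [6].

**Lemma 2.3.** *Let $q\in(q_*,1)$. For every sufficiently large integer $\ell$ there is $\eta>0$ such that, if $k\ge m+1$ and $\rho>0$ satisfy*
$$\Lambda^\ell R_k\le\rho\le2\Lambda^\ell R_k,\qquad\omega(b,\rho)\le\eta,$$
*then $R_{k+\ell}\le q^\ell R_k$. The lower bound on $\ell$, and the number $\eta$ for a given $\ell$, depend only on $C,c,m,M_\alpha,\hat c$, and $q$.*

*Proof.* Choose $\epsilon>0$ such that $c_1=c+\epsilon$ satisfies $c_1^p\le1/3$ and, if the safeguard is used, $c_1\le\hat c$. If $q>c$, require also that $c_1<q$. If $q\le c$, then Assumption 1.3 holds, $n\ge1$, and $2\delta_n<q^4$. In that case require
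$$\kappa\equiv2(\delta_n+n\epsilon)+\epsilon<q^4 .$$
For $\ell>3m+2$ put
$$\eta=\frac{\epsilon q^\ell}{4\Lambda^\ell},\qquad\theta=q^\ell R_k,\qquad k'=k+\ell-2m-1 .$$

Let $k\le i<k+\ell$. By part 1 of Lemma 2.2, the residuals in the window $J_i$ lie in $\rho C$. By part 2, the residual of the point computed in step 2 of the algorithm has the form
$$A_i+B_i,\qquad A_i\in\|r_i\|C,\qquad\|B_i\|\le\epsilon\theta. \tag{2.6}$$
Whether or not that point is replaced,
$$\|F_{i+1}\|\le c\|F_i\|+\epsilon\theta .$$
If $\|F_i\|\le\theta$ for some $i\in[k,k']$, then all residuals from $F_i$ through $F_{k+\ell}$ have norm at most $\theta$, and we are done.

Suppose instead that $\|F_i\|>\theta$ for $k\le i\le k'$. For these $i$ we have $\|B_i\|\le\epsilon\|F_i\|$. So the safeguard does not act, and
$$F_{i+1}=A_i+B_i,\qquad\|F_{i+1}\|\le c_1\|F_i\|. \tag{2.7}$$
We obtain a contradiction for large $\ell$.

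*Case $q>c$.* By (2.7), $\|F_{k'}\|\le c_1^{\ell-2m-1}R_k$. This is less than $\theta$ for large $\ell$.

*Case $q\le c$.* Call an index $j$ with $k<j<k'$ *productive* if
$$\|F_{j+1}\|\le\kappa\|F_{j-1}\|.$$
We claim that if $n$ indices in this range are congruent modulo $p$ and lie among $m+1$ consecutive integers, then one of them is productive.

By (2.6) and (2.7), each vector $F_i/\|F_{i-1}\|$ is within $\epsilon$ of $C$. So there are $\sigma_i\in\{-1,0,1\}$, indexed by the $n$ chosen indices and not all zero, with
$$\Big\|\sum_i\sigma_i\frac{F_i}{\|F_{i-1}\|}\Big\|\le\delta_n+n\epsilon.$$
Let $j$ be the largest index with $\sigma_j\ne0$. We may assume that $\sigma_j=1$. Multiplying by $\|F_{j-1}\|$ gives
$$\Big\|F_j+\sum_{i<j}\lambda_iF_i\Big\|\le(\delta_n+n\epsilon)\|F_{j-1}\|,\qquad|\lambda_i|\le c_1^{\,j-i}.$$
The differences $j-i$ are distinct positive multiples of $p$, so $\sum|\lambda_i|\le\sum_{t\ge1}3^{-t}=1/2$.

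Dividing by $1+\sum\lambda_i\ge1/2$ produces coefficients supported in $J_j$, with sum one and absolute sum at most $3$. Assumption 1.3 gives $\|r_j\|\le2(\delta_n+n\epsilon)\|F_{j-1}\|$. Therefore
$$\|F_{j+1}\|\le c\|r_j\|+\epsilon\|F_j\|\le\kappa\|F_{j-1}\|,$$
which proves the claim.

It follows that any $m+1$ consecutive indices in the range contain at most $p(n-1)\le(m+1)/2$ that are not productive. The range has $\ell-2m-2$ elements, so at least $(\ell-3m-2)/2$ of them are productive. Since the residual norms decrease by (2.7),
$$\Big(\frac{\|F_{k'}\|}{R_k}\Big)^2\le\frac{\|F_{k'}\|\,\|F_{k'-1}\|}{\|F_{k+1}\|\,\|F_k\|}=\prod_{j=k+1}^{k'-1}\frac{\|F_{j+1}\|}{\|F_{j-1}\|}\le\kappa^{(\ell-3m-2)/2}.$$
Because $\kappa^{1/4}<q$, this gives $\|F_{k'}\|<\theta$ for large $\ell$. ∎

A Borel set is *Gaussian null* if it has measure zero for every nondegenerate Gaussian measure, with any mean. In finite dimension this means Lebesgue measure zero.

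**Theorem 2.4.** *Let Assumption 1.1 hold. There is a Gaussian null set $E\subset X$ such that the following hold for every $b\notin E$, every $m\ge1$, and every $M_\alpha\ge1$, with or without the safeguard.*

1. *There is a neighborhood of $u^*$ such that every Anderson($m$) iteration that starts in it and satisfies Assumption 1.2 converges to $u^*$.*
2. *Every iteration that converges to $u^*$ and satisfies Assumption 1.2 has*
$$\limsup_{k\to\infty}\|F_k\|^{1/k}\le c .$$
3. *If such an iteration also satisfies Assumption 1.3, then*
$$\limsup_{k\to\infty}\|F_k\|^{1/k}\le q_m,$$
*where $q_m$ is given by (2.3) and tends to zero as $m\to\infty$.*

*Proof.* We may round $M_\alpha$ up to an integer. Let $E$ be the set of $b$ for which $\omega(b,2^{-\nu})$ fails to tend to zero as $\nu\to\infty$, for some positive integers $m$ and $M_\alpha$. This is a Borel set. Lemma 2.1, with $s=1$ and $\eta=1,\frac12,\frac13,\dots$, shows that it is Gaussian null.

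Let $b\notin E$ and $q\in(q_*,1)$, and take $\ell$ and $\eta$ from Lemma 2.3. There is $\bar\rho>0$ such that $\omega(b,\rho)\le\eta$ for every power of two $\rho\le\bar\rho$. Suppose that
$$2\Lambda^\ell R_k\le\bar\rho\qquad\text{for some }k\ge m+1. \tag{2.8}$$
If $R_k=0$, the iteration has terminated. Otherwise the interval $[\Lambda^\ell R_k,2\Lambda^\ell R_k]$ contains a power of two, and Lemma 2.3 gives $R_{k+\ell}\le q^\ell R_k$. Thus (2.8) holds at $k+\ell$, and by induction $R_{k+t\ell}\le q^{t\ell}R_k$ for all $t\ge0$. Between these indices $R$ grows by at most the factor $\Lambda^\ell$. Hence $\limsup_i\|F_i\|^{1/i}\le q$.

Since $R_{m+1}\le\Lambda^{m+1}\|F_0\|$, condition (2.8) holds when $u_0$ is close to $u^*$. This proves part 1. An iteration that converges to $u^*$ eventually satisfies (2.8) for each $q\in(q_*,1)$, which proves parts 2 and 3. ∎

By Lemma 1.1, unmodified Anderson(1) converges locally with r-factor at most $c$ for almost every $b$, in every norm and for every $c<1$.

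EDIIS converges from every $u_0$. So for almost every $b$ the worst-case bound $c^{1/(m+1)}$ of [7] improves to $c$. The example $T(u)=cu$ on $\mathbb R$, where EDIIS reduces to Picard iteration, shows that part 2 is sharp.

### 2.3. Average behavior

The neighborhood in Theorem 2.4 depends on $T$ and $b$, and can be very small. We now prove an estimate that is global and uniform in $T$. It applies to iterations that have some worst-case linear rate, however poor:
$$\|F_k\|\le A_0\lambda^{k-j}W_j\qquad(0\le j\le k), \tag{2.9}$$
with fixed $A_0\ge1$ and $\lambda\in(0,1)$.

The safeguarded iteration satisfies (2.9) with $A_0=1$ and $\lambda=\hat c$. For EDIIS we have $\|e_{k+1}\|\le c\max_{j\in J_k}\|e_j\|$. With (1.2), this gives (2.9) with $A_0=(1+c)/(1-c)$ and $\lambda=c^{1/(m+1)}$.

**Theorem 2.5.** *Fix $C,c,m,M_\alpha,\hat c,A_0,\lambda$, a number $q\in(q_*,1)$, and a centered Gaussian random element $\xi$ whose support contains $C$. There is a constant $K$, depending only on these, with the following property.*

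*Let $T$ satisfy Assumption 1.1, and let $b=b_0+s\xi$ with $b_0\in X$ and $s>0$. Then there is a random variable $Z\ge0$ with $\mathbb EZ\le K$ such that, almost surely, every iteration that satisfies (2.9) and the assumptions defining $q_*$ obeys*
$$\|F_k\|\le q^{\,k-Z-K\log_2^+(\|F_0\|/s)}\,\|F_0\|\qquad\text{for all }k\ge0. \tag{2.10}$$
*The initial iterate is arbitrary and may depend on $b$.*

*Proof.* By (2.9), $R_{k+\ell}\le A_0\lambda^{\ell-2m-1}R_k$ for $\ell\ge2m+1$. Choose $\ell$ so large that Lemma 2.3 applies and this factor is at most $1/2$. Let $\eta$ be given by that lemma, and put
$$N(b)=\#\{\nu\ge0:\ \omega(b,2^{-\nu}s)>\eta\}.$$
By Lemma 2.1, $\mathbb EN(b)\le K_0$.

Let $k_t=m+1+t\ell$. As long as $R_{k_t}>0$, let $\rho_t$ be the unique number of the form $2^{-\nu}s$, $\nu\in\mathbb Z$, in the interval $[\Lambda^\ell R_{k_t},2\Lambda^\ell R_{k_t})$. Since $R_{k_{t+1}}\le R_{k_t}/2$, the $\rho_t$ are strictly decreasing.

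Call $t$ *bad* if $\rho_t>s$ or $\omega(b,\rho_t)>\eta$. We have $\rho_0<2\Lambda^{\ell+m+1}\|F_0\|$, so the number of bad $t$ is at most
$$L=N(b)+\log_2^+(\|F_0\|/s)+\log_2(2\Lambda^{\ell+m+1}).$$
If $t$ is bad, then $R_{k_{t+1}}\le R_{k_t}$. If it is not, Lemma 2.3 gives $R_{k_{t+1}}\le q^\ell R_{k_t}$. Hence
$$R_{k_t}\le q^{\ell(t-L)}\Lambda^{m+1}\|F_0\|\qquad\text{for all }t\ge0.$$
For $k_t\le k<k_{t+1}$ we have $\|F_k\|\le\Lambda^\ell R_{k_t}$ and $\ell t\ge k-m-1-\ell$. Therefore
$$\|F_k\|\le\Lambda^{\ell+m+1}q^{\,k-m-1-\ell-\ell L}\|F_0\|.$$
This also holds for $k\le m$, since then $\|F_k\|\le\Lambda^m\|F_0\|$. Now take $Z=\ell N(b)+K_3$, where $K_3\ge0$ absorbs the terms that depend only on $\ell,m,\Lambda$, and $q$. Then (2.10) holds with $K=\max(\ell,\ \ell K_0+K_3)$. ∎

Suppose, for example, that $\|F_0\|\le s$. The expected number of iterations needed to reduce the residual by a factor $\epsilon\in(0,1)$ is then at most
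$$\frac{\log\epsilon}{\log q}+K+1,$$
uniformly in $T$. For EDIIS, $q$ can be any number in $(c,1)$. For the safeguarded and capped iteration with $M_\alpha\ge3$, which uses at most two evaluations of $G$ per step, $q$ can be any number in $(0,1)$ once the depth is large enough. As noted in section 1.2.2, no method has this last property in the worst case.

## 3. Examples

### 3.1. Integral operators and their discretizations

Let $X=C[0,1]$, and consider the equation of [3, section 3.2],
$$u(x)=\int_0^1g(x,y)\,\beta(u(y)+b(y))\,dy. \tag{3.1}$$
Here $g$ is continuous and $\beta$ is any function with Lipschitz constant at most $L_\beta$. Assume that $c=L_\beta\max_x\int_0^1|g(x,y)|\,dy<1$.

The substitution $v=u+b$ does not affect the iteration, and turns (3.1) into $v=T(v)+b$ with $T(v)=\int_0^1 g(\cdot,y)\beta(v(y))\,dy$. Assumption 1.1 holds with
$$C=\Big\{z:\ \|z\|_\infty\le c,\ \ |z(x)-z(x')|\le L_\beta\max_y|g(x,y)-g(x',y)|\ \text{ for all }x,x'\Big\},$$
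which is compact by the Arzelà–Ascoli theorem. So both theorems apply, with no condition on the set where $\beta$ is nondifferentiable.

Now let $g$ be the Green's function of $-d^2/dx^2$ with zero boundary values, and let $L_\beta<8$. Central differences on the grid $x_j=jh$, $h=1/(N+1)$, replace $T$ by
$$T_h(v)=h\sum_{j=1}^Ng(\cdot,x_j)\,\beta(v(x_j)).$$
We have $h\sum_jg(x,x_j)\le1/8$, and $g$ is $1$-Lipschitz in $x$. Hence $T$ and all the $T_h$ satisfy Assumption 1.1 with $c=L_\beta/8$ and the single set
$$C=\{z:\ z(0)=z(1)=0,\ \|z\|_\infty\le c,\ \operatorname{Lip}(z)\le L_\beta\}.$$

If $v_0-b$ is piecewise linear on the grid and vanishes at the endpoints, then the same is true of all residuals for $T_h$. The iteration in $X$ is then exactly the discrete iteration in the maximum norm. Theorem 2.5, with $\xi$ a Brownian bridge, gives one constant $K$ for all meshes and all such $\beta$. The estimate for discretized problems in [3, Theorem 2.3] holds for given data, but adds a mesh-dependent term to $c$. No such term appears here.

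The other class in [3] has the form $u=\beta(G_I(u)+b)$, with $G_I$ a nonlinear integral operator. Setting $w=G_I(u)+b$ gives $w=G_I(\beta(w))+b$. Our results apply to the iteration for $w$ when this map satisfies Assumption 1.1. They make no claim about the iteration for $u$.

### 3.2. Maps with no splitting

On $C[0,1]$ let $T(u)=c\|u\|_\infty\mathbf 1$. Assumption 1.1 holds with $C$ a line segment. The maximum norm on $C[0,1]$ is nowhere Fréchet differentiable, so the splitting hypothesis of [3] fails for every $b$.

For a scalar example, take a measurable set $\Omega\subset\mathbb R$ such that both $\Omega$ and its complement meet every interval in positive measure. Let $T'=c$ on $\Omega$ and $T'=-c$ elsewhere. If a $C^1$ function is subtracted from $T$, the remainder has Lipschitz constant at least $c$ on every interval.

Theorems 2.4 and 2.5 apply to both maps.

### 3.3. The exceptional set and the role of compactness

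We use a version of the four-cycle in [13, 15]. Let $\tau:\mathbb R\to\mathbb R$ be the odd function with
$$\tau(x)=\begin{cases}-\tfrac45x,&0\le x\le1,\\ \tfrac45(x-2),&1\le x\le10,\\ \tfrac45(18-x),&10\le x\le18,\\ 0,&x\ge18.\end{cases}$$
In this subsection Anderson(1) is unconstrained and has no safeguard.

**Lemma 3.1.** *There is $\epsilon_0\in(0,1/2)$ with the following property. Let $G:\mathbb R\to\mathbb R$ have Lipschitz constant $4/5$ and satisfy $|G-\tau|\le\epsilon_0$ on $[-10,10]$. Then Anderson(1) does not converge from $u_0=9/2$, and $|u_0-u^*|<7$.*

*Proof.* In one dimension Anderson(1) is the secant method for $F$. Let $Q=[4,9]\times[\frac32,\frac52]$, and first take $G=\tau$. On $[1,10]$ the residual is $-(x+8)/5$. If two consecutive iterates form a pair $(x,y)\in Q$, the next two are
$$-8\qquad\text{and}\qquad\frac{8(y-8)}{y+24}\in[-2.04,-1.66].$$
So two steps map $Q$ into the interior of $-Q$. By symmetry they map $-Q$ into the interior of $Q$.

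The secant denominators are bounded away from zero on these compact sets. Both inclusions therefore persist when the function values are changed by at most a sufficiently small $\epsilon_0<1/2$. Since $\tau(9/2)=2$, we have $(u_0,u_1)\in Q$, and the iterates do not converge. Finally, $|u^*|\le5|G(0)|<5/2$. ∎

We say that Anderson(1) *fails locally* if it does not converge from some initial iterates arbitrarily close to $u^*$.

**Proposition 3.2.**

1. *There is a contraction $T:\mathbb R\to\mathbb R$ for which Anderson(1) fails locally for a residual set of $b$.*
2. *There is a contraction $T:\ell^2\to\ell^2$ with relatively compact range, and a nondegenerate Gaussian measure on $\ell^2$, such that Anderson(1) fails locally for almost every $b$.*

*Proof.* Let $\mathcal T$ be the set of functions on $\mathbb R$ with Lipschitz constant at most $4/5$. With locally uniform convergence it is a Polish space.

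Take $(T,b)\in\mathcal T\times\mathbb R$ with solution $u^*$, and let $\rho>0$. Let $\pi(u)=u^*$ if $|u-u^*|\le18\rho$, and otherwise let $\pi$ move $u$ a distance $18\rho$ toward $u^*$. Define
$$T_\rho(u)=T(\pi(u))+\rho\,\tau\big((u-u^*)/\rho\big).$$
The first term is constant on $|u-u^*|\le18\rho$, and the second vanishes outside this interval. So $T_\rho\in\mathcal T$, and $T_\rho\to T$ uniformly as $\rho\to0$.

In the variable $(u-u^*)/\rho$, the map $T_\rho+b$ agrees with $\tau$ on $[-18,18]$. By Lemma 3.1, every pair close to $(T_\rho,b)$ has a nonconvergent iteration that starts within $7\rho$ of its solution. Thus, for each integer $j\ge1$, the pairs with a nonconvergent iteration starting within $1/j$ of the solution contain a dense open set. Local failure is therefore residual in $\mathcal T\times\mathbb R$, and the Kuratowski–Ulam theorem gives part 1.

For part 2 define $T(u)_j=2^{-j}\tau(2^ju_j)$. This is a contraction with constant $4/5$, and its range is relatively compact because $\tau$ is bounded. Let $b_j=2^{-j}\xi_j$, with $\xi_j$ independent standard normal variables. Almost surely $|\xi_j|\le\epsilon_0$ for infinitely many $j$.

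For such a $j$, let $u_0$ agree with $u^*$ except that its $j$th coordinate is $2^{-j}\cdot9/2$. The other coordinates have zero residual and never change. The $j$th coordinate, multiplied by $2^j$, follows scalar Anderson(1) for $\tau+\xi_j$. By Lemma 3.1 the iteration does not converge, although $\|e_0\|<7\cdot2^{-j}$. ∎

By Lemma 1.1 the coefficients in both examples are bounded. Part 1 shows that the null set in Theorem 2.4 cannot be removed, or replaced by a set of first category. Part 2 shows that compactness of the difference quotients cannot be weakened to complete continuity of $T$.

## 4. Conclusions

For Lipschitz compact contractions, the local convergence theory of Anderson acceleration with bounded coefficients needs no smoothness for almost all data. With optimal coefficients, the r-factor is arbitrarily small at sufficiently large depth. For EDIIS and the safeguarded method, the mean delay caused by nonlinearity below the noise level is bounded uniformly over the class.

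The constant $K$ comes from covering arguments and is very large. The bound $q_m$ concerns large depth and does not predict the rates observed in [3] for $m\le3$. For $m\ge2$ the coefficient bound must be assumed or enforced.
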